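# On the Minimax Similarity Measure for Image Retrieval by Example under Smooth, Gamma and Uniform Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The right similarity measure for image retrieval depends on how features vary within a class. Tarel and Boughorbel approximated the average precision of measures that are sums over components, and used the approximation to choose within parametric families. We optimize over all functions of two feature vectors.

We keep their model: a fixed number of large classes, each a center plus i.i.d. noise with a known pdf. We find the best precision that can be guaranteed when the centers are unknown, in the limit where the dimension $N$ grows and the componentwise differences between centers shrink at the critical rate. The limit is exact for every pdf with finite Fisher information of orders one and two, for gamma pdfs of shape above $1/2$, and for the uniform pdf. For gamma shapes up to $5/4$ and for the uniform pdf, the differences are assumed to have a common magnitude.

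In all these cases, sums over components are asymptotically optimal. The Euclidean distance is optimal for Gaussian noise. For exponential noise, a truncated $L_1$ distance is optimal at differences of order $N^{-1/3}$, where every fixed $L_\beta$ with $0<\beta<\infty$ performs at chance level.

## 1. INTRODUCTION

In retrieval by example, each image is described by a vector of $N$ features, and the database is sorted by similarity to a query. A designer usually compares a few similarity measures and keeps the best. Such a comparison does not tell how much is lost by ignoring all other measures.

Tarel and Boughorbel [12] gave a statistical basis for the comparison. They consider two classes whose centers differ by $m_i$ in component $i$, and a measure $\sum_i\delta(q_i-s_i)$. Their main result is the approximation

$$\overline P\simeq G\left(\frac{\sum_i m_i^2}{2\sqrt N}\cdot\frac{E\,\delta''(v)}{2\sqrt{\operatorname{Var}\delta(v)}}\right)\tag{1}$$

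of the average precision. Here $G$ is the standard normal cdf and $v$ is the difference of two noise values. Among the $L_\beta$ distances with $\beta\ge1$, they select $L_2$ for Gaussian noise, $L_1$ for exponential noise and $L_\infty$ for uniform noise.

We prove a limit theorem of this form for a system that returns a fixed number of images per query. We then find the optimum over *all* similarity measures, in the worst case over the unknown centers. For two classes, $|m_i|=\epsilon$ and $N\to\infty$, the results include the following. The constant $J$ is defined in (3).

| Noise | Scale | Best precision | Optimal measure |
|---|---|---|---|
| Smooth (Section 5), or gamma of shape $\kappa>5/4$ | $\sqrt N\epsilon^2\to\lambda$ | $G(\lambda\sqrt J/4)$ | approached by sums over components |
| Standard Gaussian | $\sqrt N\epsilon^2\to\lambda$ | $G(\lambda/\sqrt{24})$ | $L_2$ |
| Gamma, $1/2<\kappa<5/4$ | $N\epsilon^{4\kappa-1}\to\lambda$ | $G(\sqrt{C_\kappa\lambda}/2)$ | see Theorem 2 |
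| Standard exponential | $N\epsilon^3\to\lambda$ | $G(\sqrt{\lambda/12})$ | truncated $L_1$ |
| Uniform on $[0,1]$ | $N\epsilon^2\to\lambda$ | a Poisson limit | $L_\infty$ if and only if $\lambda\le\log\frac{1+\sqrt5}2$ |

Several works treat related questions. Vandaele et al. [14] prove a normal limit for the comparison of two Euclidean distances under symmetric noise. Collier and Dalalyan [3] find minimax separation rates, up to constants, for matching Gaussian features. Likelihood ratios are used as similarity measures in [1]. When the class distributions are known, the posterior probability of a common class gives the best ROC curve [15]. This does not settle our problem, because the centers are unknown and the retrieval threshold adapts to each query.

The closest ideas to our upper bound come from testing with limited communication. There, the best error exponent is found by minimizing a divergence over laws with prescribed marginals [6, 11]. Polyanskiy [10] obtains the same exponent for tests made with a comparator. The geometry of this projection is due to Amari and Han [2]. Watanabe [16] derives additive tests from it, with second-order optimality among type-based schemes. See also [5] for the communication cost of detecting a small correlation. We use the same projection, but we need limiting probabilities for arbitrary real-valued rankings. Lemma 1 provides this. It combines Witsenhausen's tensorization argument [17] with the classical Rademacher–Menshov chaining. We also borrow the Hunt–Stein averaging [9] and the use of random signs [8]. Faster rates for singular densities are a classical phenomenon in estimation [7].

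Section 2 presents the model. Section 3 gives the criterion for sums over components, and Section 4 bounds the precision of an arbitrary measure. We show that the two agree for smooth pdfs in Section 5, and treat gamma, exponential and uniform pdfs in Section 6.

## 2. STATISTICAL MODEL

The database has $N_c\ge2$ classes of equal size. The query comes from class 1. The query and an image of class $c$ are

$$q=\mu+\xi,\qquad s=\mu+m^c+\eta,\qquad m^1=0.$$

All components of $\xi,\eta\in\mathbb R^N$ are independent with pdf $e$. Both $e$ and $N_c$ are fixed as $N\to\infty$.

A *similarity measure* is any Borel function $S:\mathbb R^N\times\mathbb R^N\to[-\infty,\infty]$. Small values are retrieved first, and ties are broken at random. A *cut* $\tau=(t,\theta)\in[-\infty,\infty]\times[0,1]$ retrieves an image with probability

$$\varphi_\tau=1_{S<t}+\theta\,1_{S=t}.$$

These functions form a *chain*: a pointwise totally ordered family of $[0,1]$-valued functions whose integrals against any probability law fill $[0,1]$.

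Let $D_c(\tau)=E[\varphi_\tau\mid q]$ for an image of class $c$. The system returns as many images as one class contains. For large classes it therefore uses a cut with $\sum_cD_c(\tau)=1$, and its precision is $p=D_1(\tau)$. By monotonicity,

$$p=\sup_\tau\,\min\Big\{D_1(\tau),\ 1-\sum_{c\ge2}D_c(\tau)\Big\}.\tag{2}$$

Thus $p$ is Lipschitz in the functions $D_c$ for the supremum norm. In particular, by the Dvoretzky–Kiefer–Wolfowitz inequality, using $n$ images per class changes the expected precision by $O(n^{-1/2})$, uniformly in $S$ and $N$.

The average precision is $\overline P=E\,p$. For a set $\Theta\subset\mathbb R^N$ of possible offsets, the best guaranteed precision is

$$\overline P^*(\Theta)=\sup_S\ \inf_{\mu\in\mathbb R^N,\ m^2,\dots,m^{N_c}\in\Theta}\overline P.$$

The measure may depend on $e$, $N$ and $\Theta$, but not on the centers. We call a sequence of measures *optimal* if its guaranteed precision is $\overline P^*(\Theta)-o(1)$.

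When $S$ has law $\mathcal N(0,1)$ in class 1 and $\mathcal N(z,1)$ in the others, the precision is

$$\Pi(z)=G(t),\qquad\text{where }G(t)+(N_c-1)G(t-z)=1.$$

The function $\Pi$ is continuous and increasing, with $\Pi(0)=1/N_c$. For two classes, $\Pi(z)=G(z/2)$.

When working with one component, we drop its index. The difference $v=\eta-\xi$ has an even pdf $f$. We write

$$Kg(x)=E[g(v)\mid\xi=x],\qquad T=K^*K,$$

where the adjoint $K^*$ is conditional expectation given $v$.

The *maximal correlation* $\rho$ of a pair $(X,Y)$ is the norm of $g\mapsto E[g(Y)\mid X]$ on centered square-integrable functions. It does not increase when $X$ is replaced by a function of $X$, or when independent noise is added to $Y$. If $e$ is symmetric, then $\rho^2\le1/2$ for $(\xi,v)$; see [4]. Indeed, for centered $g$, the projections $E[g(v)\mid\xi]$ and $E[g(v)\mid\eta]$ are orthogonal and have equal norms.

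## 3. OPTIMIZATION CRITERION

We begin with the sums $S_\delta(q,s)=\sum_i\delta(s_i-q_i)$. Let $\mathcal D$ consist of the $C^3$ functions with $\delta'',\delta'''$ bounded and $\delta,\delta'\in L^2(f)$. Put

$$\delta^\circ=\delta(v)-K\delta(\xi),\qquad V(\delta)=E(\delta^\circ)^2=E\operatorname{Var}(\delta(v)\mid\xi),$$

and define

$$J=\sup\left\{\frac{(E\,\delta''(v))^2}{V(\delta)}:\ \delta\in\mathcal D,\ E\,\delta'(v)=0,\ V(\delta)>0\right\}.\tag{3}$$

Taking $\delta(v)=-\cos tv$ with small $t$ shows that $J>0$.

**Proposition 1.** *Let $\delta$ be as in (3). Suppose that $\max_{c,i}|m_i^c|\to0$ and $\|m^c\|^2/\sqrt N\to\lambda\in(0,\infty)$ for each $c\ge2$. Then the precision of $S_\delta$ satisfies*

$$\overline P\to\Pi\left(\frac{\lambda\,E\,\delta''(v)}{2\sqrt{V(\delta)}}\right).\tag{4}$$

*If $E\,\delta''(v)>0$ and only $\liminf\|m^c\|^2/\sqrt N\ge\lambda$, the right side is a lower bound for $\liminf\overline P$.*

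*Proof.* Given $\xi$, the variables $\delta^\circ(\xi_i,v_i)$ are independent and centered. Their average conditional variance tends to $V(\delta)$ in probability. The conditional Lindeberg sum has expectation $E[(\delta^\circ)^2;|\delta^\circ|>t\sqrt N]\to0$. Hence the conditional cdf of

$$\frac{\sum_i\delta(v_i)-\sum_iK\delta(\xi_i)}{\sqrt{NV(\delta)}}$$

tends to $G$ uniformly, in probability.

For $m=m^c$, Taylor's formula and Chebyshev's inequality give

$$\begin{aligned}\sum_i[\delta(v_i+m_i)-\delta(v_i)]&=\sum_im_i\delta'(v_i)+\tfrac12\sum_im_i^2\delta''(v_i)+o(\|m\|^2)\\&=\tfrac12\|m\|^2\big(E\,\delta''(v)+o_P(1)\big).\end{aligned}$$

By Markov's inequality, the error is also small conditionally on $\xi$, with probability tending to one. The term $\sum_iK\delta(\xi_i)$ is common to all classes and does not affect the ranking. Both claims follow from (2). ∎

For two classes, (4) is (1) with $\operatorname{Var}\delta(v)$ replaced by $V(\delta)$. Formula (1) corresponds to one threshold shared by all queries. When each query has its own threshold, the variance due to the query cancels. For $\delta(v)=v^2$, the same conditional variance appears in [14].

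## 4. OPTIMIZATION OVER ALL SIMILARITY MEASURES

The ranking will be reduced to a function of $s-q$, while the threshold may depend on the noise in the query. We show that such a rule can hardly detect a small change in the dependence between the two.

### 4.1 Laws with the Same Marginals

Let $\mathsf A,\mathsf A'$ be two laws of a pair $(X,Y)$ with the same two marginals. Assume that $X$ takes $M$ values and $Y$ is real. Put

$$d(\mathsf A,\mathsf A')=\max_x\|\mathsf A(\cdot\mid x)-\mathsf A'(\cdot\mid x)\|_1.$$

**Lemma 1.** *Let $\rho$ be the maximal correlation of $\mathsf A$, let $a=\sqrt{2d(\mathsf A,\mathsf A')}$, and suppose $\bar\rho=\rho+a<1$. For every $n\ge1$ and every chain of functions $\varphi(Y_1,\dots,Y_n)$,*

$$E\sup_\varphi\big|\mathsf A^n(\varphi\mid X_1,\dots,X_n)-\mathsf A'^{\,n}(\varphi\mid X_1,\dots,X_n)\big|\le\frac{2a\log_2(4nM)}{(1-\bar\rho)^3}.$$

*Proof.* Let $F,F'$ be the two operators of conditional expectation given $X$. By Cauchy–Schwarz,

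$$|(F-F')g|^2\le d(\mathsf A,\mathsf A')\,(F+F')(g^2).$$

Integrating gives $\|F-F'\|\le a$. Both operators fix constants and map centered functions to centered functions, with norm at most $\bar\rho$ on the latter.

Decompose the product $L^2$ spaces into orthogonal summands indexed by $I\subset\{1,\dots,n\}$. Summand $I$ consists of the functions that depend only on the coordinates in $I$ and are centered in each of them. Both tensor powers respect this decomposition. Hence

$$F^{\otimes n}-F'^{\otimes n}=\sum_{k\ge1}\Delta_k,$$

where $\Delta_k$ acts on the summands with $|I|=k$. Replacing one factor at a time gives $\|\Delta_k\|\le k\bar\rho^{k-1}a$. The rank of $\Delta_k$ is at most $R=(nM)^k$.

Index the chain by $u=E\varphi\in[0,1]$, which determines $\varphi_u$ almost surely. Then $\|\varphi_u-\varphi_{u'}\|_2^2\le|u-u'|$. Let $j_0=\lceil\log_2R\rceil$. For $u<1$, binary expansion writes $\varphi_u$ as a sum of at most one dyadic increment from each level $j=1,\dots,j_0$, plus a remainder of norm at most $2^{-j_0/2}$. For $u=1$ we have $\Delta_k\varphi_u=0$.

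At level $j$,

$$E\max_i\big|\Delta_k(\varphi_{i2^{-j}}-\varphi_{(i-1)2^{-j}})\big|^2\le2^j\|\Delta_k\|^2\,2^{-j}=\|\Delta_k\|^2.$$

For the remainders, take an orthonormal basis $(\omega_l)$ of the range of $\Delta_k$. For every $g$, pointwise,

$$|\Delta_kg|\le\|\Delta_k\|\,\|g\|_2\Big(\sum_l\omega_l^2\Big)^{1/2},$$

and the last factor has expectation at most $\sqrt R$. Therefore

$$E\sup_u|\Delta_k\varphi_u|\le(j_0+1)\|\Delta_k\|\le k^2\bar\rho^{k-1}a\log_2(4nM).$$

Finally, $\sum_kk^2\bar\rho^{k-1}\le2/(1-\bar\rho)^3$. ∎

### 4.2 Reduction to a Test

For two laws $\mathsf A,\mathsf B$ on the same space, define

$$\Psi(\mathsf A,\mathsf B)=\sup_{0\le\varphi\le1}\min\{\mathsf A\varphi,\ 1-(N_c-1)\mathsf B\varphi\}.$$

This quantity is Lipschitz in total variation. It does not increase when the same map is applied to both laws. By the Neyman–Pearson lemma, it is attained by a cut of the likelihood ratio.

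Let $\Lambda$ be the density, with respect to $\mathsf A$, of the absolutely continuous part of $\mathsf B$. The minimax theorem gives

$$\Psi(\mathsf A,\mathsf B)=\min_{0\le\theta\le1}\Big\{1-\theta+E_{\mathsf A}\big(\theta-(1-\theta)(N_c-1)\Lambda\big)_+\Big\}.$$

The integrands are uniformly bounded and Lipschitz in $\Lambda$. So $\Psi$ is continuous under convergence in law of $\Lambda$ under $\mathsf A$. In particular,

$$\log\Lambda\Rightarrow\mathcal N(-z^2/2,z^2),\ z\ge0,\quad\text{implies}\quad\Psi\to\Pi(z).\tag{5}$$

We call a sequence *polynomially small* if it is $O(N^{-\gamma})$ for some $\gamma>0$. For the rest of this section we assume:

- **(A1)** $\|e(\cdot+t)-e\|_1\le C|t|^{1/2}$ for all $t$.
- **(A2)** $\epsilon$ is polynomially small and $\{\pm\epsilon\}^N\subset\Theta$.
- **(A3)** $B$ is a fixed Borel set with $\Pr(\xi\in B)>0$. Conditionally on $\xi\in B$, the variable $\xi$ has finite variance and $(\xi,v)$ has maximal correlation below 1.

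Fix $b\in\mathbb R$. Let $m$ be independent of $(\xi,\eta)$ and equal to $\pm\epsilon$ with probabilities $\frac12(1\pm b\epsilon/2)$. Denote the pdfs of $\eta+m$ and $v+m$ by $e_N$ and $f_N$.

Divide $B$ into $M=N^8$ consecutive cells of equal probability. Let $X$ be the cell containing $\xi$ if $\xi\in B$, and let $X=\xi$ otherwise. Write $\mathsf P$ for the law of $(X,v)$ and $\mathsf Q$ for the law of $(X,v+m)$.

A *substitute* for $\mathsf P$ is a law $\mathsf P'$ that has the same two marginals, agrees with $\mathsf P$ outside the cells, and has $d(\mathsf P,\mathsf P')$ polynomially small. Substitutes for $\mathsf Q$ are defined in the same way.

**Proposition 2.** *Under (A1)–(A3), for any substitutes $\mathsf P'$ and $\mathsf Q'$,*

$$\overline P^*(\Theta)\le\Psi(\mathsf P'^{\,N},\mathsf Q'^{\,N})+o(1).$$

*Proof.* Fix $S$. Draw all the $m_i^c$, $c\ge2$, as independent copies of $m$, and draw $\mu$ uniformly from a cube. For fixed $N$, as the side of the cube grows, the total variation distance between the laws of $(\mu+\xi,\xi)$ and $(\mu,\xi)$ tends to zero. So the query becomes independent of its own noise. The guaranteed precision of $S$ is therefore at most the supremum, over fixed $q_0$, of the mean precision obtained by ranking with $S(q_0,q_0+s-q)$.

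We may thus assume that the ranking is a fixed function of $s-q$. We now make three replacements in (2). Each changes every $D_c$ by $o(1)$ in expected supremum norm, uniformly over ranking functions.

*Averaging the offsets.* Fix $\xi$. Apply Lemma 1 with $\mathsf A'$ the law of $(m,m+\eta)$ and $\mathsf A$ the product of its marginals. The first variable takes two values, $\rho=0$, and $d=O(\epsilon^{1/2})$ by (A1). So we may replace $D_c$ by its average over $m^c$.

*Replacing $\xi$ by $X$.* Let $\xi,\xi'$ be conditionally independent copies of one component given $X$. By Chebyshev's inequality, all cells except the first and last lie in an interval of length $O(\sqrt M)$. They contribute $O(M^{-1/2})$ to $E|\xi-\xi'|$. By Cauchy–Schwarz, so do the two extreme cells. By (A1), conditioning on $X$ instead of $\xi$ changes the law of $v$, or of $v+m$, by $O(M^{-1/4})$ in expected total variation. Over $N$ components the error is $O(1/N)$.

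*Passing to the substitutes.* Condition on the set of indices with $\xi_i\notin B$ and on those values $\xi_i$. Integrate out the corresponding differences, whose conditional laws are unchanged by the substitution. This leaves a chain in at most $N$ coordinates. The remaining pairs are i.i.d. with law $\mathsf P$ or $\mathsf Q$ conditioned on the cells, and the conditioned substitutes have the same marginals. By (A3), the maximal correlations are bounded away from 1. Lemma 1 gives a polynomially small error.

After these replacements, $D_1$ is computed under $\mathsf P'^{\,N}$ given $(X_i)$, and every other $D_c$ under $\mathsf Q'^{\,N}$ given $(X_i)$. For each value of $(X_i)$, take a cut with $\sum_cD_c=1$. Together these cuts define one test $\varphi$, and the mean precision is

$$\mathsf P'^{\,N}\varphi=1-(N_c-1)\mathsf Q'^{\,N}\varphi\le\Psi(\mathsf P'^{\,N},\mathsf Q'^{\,N}).\qquad∎$$

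### 4.3 Correcting a Marginal

In Section 6, the natural candidates for $\mathsf Q'$ have a slightly wrong first marginal. The next lemma corrects it. Let $K_X$ be conditional expectation given $X$ under $\mathsf P$.

**Lemma 2.** *Assume (A1)–(A3) with $B=\mathbb R$. Let $\mathsf Q^\circ\ge\mathsf P/2$ be a law with second marginal $f_N$, such that*

$$M\max_x\|\mathsf Q^\circ(x,\cdot)-\mathsf P(x,\cdot)\|_1\tag{6}$$

*is polynomially small. Write its first marginal as $(1+k(x))/M$, and put $g=\sum_{j\ge0}(K_XK_X^*)^jk$. Then $\|g\|_2\le C\|k\|_2$ and $\|g\|_\infty\le C\|k\|_\infty\log N$. For large $N$,*

$$\mathsf Q'=\mathsf Q^\circ+\big(K_X^*g(v)-g(X)\big)\mathsf P$$

*is a substitute for $\mathsf Q$.*

*Proof.* The function $k$ is centered and bounded by (6). Let $\rho<1$ be the maximal correlation of $(\xi,v)$. Term $j$ of the series has $L^2$ norm at most $\rho^{2j}\|k\|_2$, and supremum norm at most $\min(1,\sqrt M\rho^{2j})\|k\|_\infty$. This proves the two bounds, and shows that $\mathsf Q'\ge0$ for large $N$.

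The added term has zero second marginal. The first marginal becomes $(1+k+K_XK_X^*g-g)/M=1/M$. Finally, $d(\mathsf Q',\mathsf P)$ is polynomially small by the bounds above, and so is $d(\mathsf P,\mathsf Q)$ by (A1). ∎

## 5. OPTIMIZATION FOR SMOOTH PDFS

We call $e$ *smooth* if it is $C^1$, its derivative is locally absolutely continuous, and almost everywhere

$$e'=\psi e,\qquad e''=\chi e,\qquad\text{with }E\psi(\eta)^2+E\chi(\eta)^2<\infty.$$

No symmetry or moment is required. Examples are the Gaussian, logistic, Student and lognormal pdfs, and Weibull pdfs of shape above 4.

### 5.1 General Case

**Theorem 1.** *Let $e$ be smooth, $\sqrt N\epsilon^2\to\lambda\in(0,\infty)$ and $\bar\epsilon\to0$. Suppose that*

$$\{\pm\epsilon\}^N\subset\Theta\subset\{m:\ \|m\|^2\ge N\epsilon^2,\ \max_i|m_i|\le\bar\epsilon\}.$$

*Then $J<\infty$ and*

$$\overline P^*(\Theta)\to\Pi\big(\lambda\sqrt J/2\big).$$

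*Measures $S_\delta$, with $\delta\in\mathcal D$ independent of $N$, guarantee limiting precisions arbitrarily close to this value.*

*Proof.* Proposition 1, applied to arbitrary sequences of offsets in $\Theta$, gives the lower bound and the last statement. We prove the upper bound in four steps. By Cauchy–Schwarz, $e'$ and $e''$ are integrable. Hence (A1) holds, $E\psi(\eta)=E\chi(\eta)=0$, and $e$ is uniformly continuous and vanishes at infinity.

*Step 1: $J$ is the squared norm of a projection.* We work in $L^2$ of the pair $(\xi,v)$, and write $\psi,\chi$ for $\psi(\eta),\chi(\eta)$. Let $H$ be the closure of $\{\delta^\circ:\delta\in\mathcal D\}$. Integration by parts gives

$$\langle\chi,\delta^\circ\rangle=E\,\delta''(v),\qquad\langle\psi,\delta^\circ\rangle=-E\,\delta'(v),\tag{7}$$

first for compactly supported $\delta$, and then for all $\delta\in\mathcal D$ by a smooth cutoff. Consequently,

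$$J=\min_b\|\mathrm{pr}_H(\chi-b\psi)\|^2<\infty.$$

Fix a minimizing $b$ and put $h=\chi-b\psi$.

The space $\mathcal A=L^2(\xi)\oplus H$ is the closure of $L^2(\xi)+L^2(v)$. Its orthogonal complement consists of the *doubly centered* functions, those with $E[r\mid\xi]=E[r\mid v]=0$. Since $h\perp L^2(\xi)$, the squared distance from $h$ to $\mathcal A^\perp$ is $J$.

*Step 2: bounded doubly centered functions suffice.* For large $n$, the set $B_n=\{e\ge1/n\}$ is compact and has positive probability. In this paragraph we condition on $\xi\in B_n$, and $K$ refers to the conditioned law. By uniform continuity, $e(x+v)\ge1/(2n)$ for all $x\in B_n$ and all $v$ in a fixed interval around zero. Hence $KK^*$ contracts the oscillation of bounded functions by a factor below 1. It is self-adjoint, so the spectral theorem gives maximal correlation below 1. Thus $B_n$ satisfies (A3). For $w\in L^2$, put

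$$w_0=w-E[w\mid v],\qquad g=\sum_{j\ge0}(KK^*)^jE[w_0\mid\xi],\qquad r=w_0-g(\xi)+K^*g(v).$$

Then $r$ is doubly centered, and $w-r$ is a function of $\xi$ plus a function of $v$. So $w\mapsto r$ is the orthogonal projection onto the doubly centered functions of the conditioned law. It maps bounded functions to bounded functions.

Return to the unconditioned law. Let $\mathcal R$ consist of the bounded doubly centered functions that vanish outside $\{\xi\in B_n\}$ for some $n$. Suppose $w\perp\mathcal R$. By the preceding paragraph, $w=\alpha_n(\xi)-\beta_n(v)$ on $\{\xi\in B_n\}$. This representation is unique up to a common constant, since the maximal correlation is below 1. Adjusting the constants successively gives $w=\alpha(\xi)-\beta(v)$ almost surely, with $\alpha,\beta$ measurable.

Clip both $\alpha$ and $\beta$ to $[-t,t]$. Their difference then lies in $\mathcal A$, is bounded by $|w|$, and tends to $w$ as $t\to\infty$. Hence $w\in\mathcal A$. This shows that $\mathcal R$ is dense in $\mathcal A^\perp$, so

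$$\inf_{r\in\mathcal R}\|h-r\|^2=J.\tag{8}$$

*Step 3: expansion of the mixture.* We claim that

$$\epsilon^{-2}(\sqrt{e_N}-\sqrt e)\to\tfrac14(\chi-b\psi)\sqrt e\quad\text{in }L^2(\mathbb R).\tag{9}$$

Put $W=(\psi^2+\chi^2)e$, and let $A$ denote averaging over $[y-\epsilon,y+\epsilon]$. Taylor's formula and Cauchy–Schwarz give

$$|e_N-e|\le C\epsilon^2A(|e'|+|e''|)\le C\epsilon^2\sqrt{AW\cdot Ae}.$$

Linear interpolation between $y-\epsilon$ and $y+\epsilon$ similarly gives $Ae\le Ce_N+C\epsilon^2\sqrt{AW\cdot Ae}$. Therefore $Ae\le C(e_N+\epsilon^4AW)$. Considering separately the cases $e+e_N\le\epsilon^4AW$ and $e+e_N>\epsilon^4AW$, we obtain

$$(\sqrt{e_N}-\sqrt e)^2\le\min\left\{e+e_N,\ \frac{(e_N-e)^2}{e+e_N}\right\}\le C\epsilon^4AW.$$

Now $AW\to W$ almost everywhere and in $L^1$. The convergence in (9) holds almost everywhere, by Taylor's formula where $e>0$ and by the last bound where $e=0$. The generalized dominated convergence theorem proves (9).

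*Step 4: choice of the substitute.* Fix $r\in\mathcal R$ and take $B$ to be the corresponding $B_n$. Multiply the law of $(\xi,v)$ by $1+\epsilon^2r/2$. For large $N$ this tilted law has the same marginals, and its image in $(X,v)$ is a substitute $\mathsf P'$. Take $\mathsf Q'=\mathsf Q$.

We use the following standard expansion [13, Lemma 25.14]. If densities satisfy $\sqrt N(\sqrt{p_N}-\sqrt p)\to\frac12g\sqrt p$ in $L^2$, then for $N$ independent observations $Z_i$ from $p$,

$$\sum_i\log\frac{p_N}{p}(Z_i)=\frac1{\sqrt N}\sum_ig(Z_i)-\frac12\|g\|^2+o_P(1).$$

It applies to the tilted law with $g=\lambda r/2$. By (9), it applies to the law of $(\xi,v+m)$ with $g=\lambda h/2$. Subtract the two expansions and use Le Cam's third lemma [13, Example 6.7]. Under the tilted law, the log-likelihood ratio tends to $\mathcal N(-z^2/2,z^2)$, with $z=\lambda\|h-r\|/2$.

Passing from $\xi$ to $X$ does not increase $\Psi$. So (5) and Proposition 2 give

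$$\limsup\overline P^*(\Theta)\le\Pi(\lambda\|h-r\|/2),$$

and (8) completes the proof. ∎

For smooth symmetric $e$, the best component function is explicit:

$$\delta^*=\sum_{j\ge0}T^j(f''/f).$$

The series converges in $L^2(f)$ because $\rho^2\le1/2$, and its sum is even. Since $(I-T)\delta^*=f''/f=E[\chi\mid v]$, we have $\mathrm{pr}_H\chi=(\delta^*)^\circ$. Hence even functions of $\mathcal D$ converging to $\delta^*$ approach $J$. The first term of the series is the local likelihood ratio of the differences. The other terms account for the query being shared by all comparisons.

### 5.2 Gaussian

**Corollary 1.** *In the setting of Theorem 1, suppose that $e$ has a finite fourth moment. The Euclidean distance is optimal among all similarity measures if and only if $e$ is Gaussian. For a Gaussian of variance $\sigma^2$, $J=2/(3\sigma^4)$.*

*Proof.* We may assume that $e$ is centered. For $\delta(v)=v^2$ we have $\delta^\circ=\eta^2-\sigma^2-2\xi\eta$. By Proposition 1 and Theorem 1, the Euclidean distance is optimal exactly when $\delta$ attains $J$.

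For a standard Gaussian, $\chi=\eta^2-1$, and $\chi-\delta^\circ/3=\frac23(\eta(\eta+\xi)-1)$ is doubly centered. Thus $J\le V(\delta)/9=2/3$. This equals $(E\delta'')^2/V(\delta)=4/6$. Scaling gives the case of general variance.

Conversely, suppose that $\delta$ attains $J$. Equality in Cauchy–Schwarz gives $\delta^\circ=a\,\mathrm{pr}_H(\chi-b\psi)$ with $a>0$. Let $\phi$ be the characteristic function of $e$. Multiplying by $\exp(itv)$, taking expectations and using (7), we get

$$\phi''\bar\phi+2|\phi'|^2+\sigma^2|\phi|^2=a(t^2-ibt)|\phi|^2.$$

The imaginary part reads $(\operatorname{Im}\phi'\bar\phi)'=-abt|\phi|^2$. Since $\operatorname{Im}\phi'\bar\phi$ vanishes at $0$ and at infinity, $b=0$ and this function vanishes identically. So $\phi$ is real and positive on the largest interval around zero where it is nonzero.

On that interval, $y=\phi^3$ satisfies $-y''+3at^2y=3\sigma^2y$. At a finite endpoint we would have $y=y'=0$, which forces $y\equiv0$. Hence $y$ is positive on $\mathbb R$. It is square integrable because $e\in L^2$. A positive eigenfunction of the harmonic oscillator is its Gaussian ground state, so $e$ is Gaussian. ∎

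## 6. OPTIMIZATION FOR NON-SMOOTH PDFS

Gamma pdfs are among those that fit color histograms best in [12]. Their behavior at zero can change the scale at which classes can be separated. Throughout this section, $B=\mathbb R$ and $\ell=f_N/f-1$ where $f>0$.

### 6.1 Gamma

Let $e(x)=x^{\kappa-1}\exp(-x)/\Gamma(\kappa)$ for $x>0$, with $\kappa>1/2$. Then

$$f(v)=\frac{\exp(-|v|)}{\Gamma(\kappa)^2}\int_0^\infty y^{\kappa-1}(y+|v|)^{\kappa-1}\exp(-2y)\,dy,\qquad\hat f(t)=(1+t^2)^{-\kappa}.\tag{10}$$

Define

$$C_\kappa=\frac1{\pi f(0)}\int_0^\infty\frac{(1-\cos t)^2}{t^{4\kappa}}\,dt\quad(\kappa<5/4),\qquad C_{5/4}=\frac1{4\pi f(0)}.$$

**Theorem 2.** *Let $e$ be this gamma pdf and let $\lambda\in(0,\infty)$.*

*(a) If $\kappa>5/4$, Theorem 1 holds without the smoothness assumption.*

*(b) Let $\Theta=\{\pm\epsilon\}^N$. Suppose that $1/2<\kappa<5/4$ and $N\epsilon^{4\kappa-1}\to\lambda$, or that $\kappa=5/4$ and $N\epsilon^4\log(1/\epsilon)\to\lambda$. Then*

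$$\overline P^*(\Theta)\to\Pi\big(\sqrt{C_\kappa\lambda}\big).$$

*The sum $S_\ell$ is optimal, where $\ell(v)=\dfrac{f(v+\epsilon)+f(v-\epsilon)}{2f(v)}-1$.*

*Proof. Step 1: the assumptions of Section 4.* The pdf $e$ is unimodal and square integrable. So $\|e(\cdot+t)-e\|_1\le2\|e\|_2|t|^{1/2}$, which is (A1).

For (A3), write $\xi=Y+(-v)_+$ with $Y=\min(\xi,\eta)$. Given $v$, the density of $Y$ is proportional to the integrand in (10). The function $a(v)=E[\exp(Y/2)\mid v]$ is continuous and tends to $(4/3)^\kappa$ at infinity. For $W(x)=\exp(x/2)$, dominated convergence gives, as $x\to\infty$,

$$\frac{KK^*W(x)}{W(x)}=E\big[\exp(-\tfrac12\min(x,\eta))\,a(\eta-x)\big]\to(2/3)^\kappa(4/3)^\kappa<1.$$

By Schur's test, $\|1_{x>x_0}K\|<1$ for some $x_0$. The operator $1_{x\le x_0}K$ is Hilbert–Schmidt, since

$$\int_0^{x_0}\!\!\int\frac{e(x)\,e(x+v)^2}{f(v)}\,dv\,dx<\infty.$$

Here we use that $e\in L^2$, that $f$ is positive and continuous, and that $f(v)\asymp v^{\kappa-1}\exp(-v)$ for $v\ge1$.

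Thus $K$ has essential norm below 1. If $\rho=1$, then 1 is an eigenvalue of $KK^*$ on centered functions. A nonconstant function of $\xi$ then equals a function of $v$ almost surely. This is impossible, because the joint density is positive for all $x>0$, $v>0$.

*Step 2: the size of $\ell$.* Norms and inner products are now those of $L^2(f)$. Differentiating (10) shows that $f'/f$ and $f''/f$ are bounded on $|v|\ge t$, for each $t>0$. Hence, for fixed $b$ and large $N$,

$$|\ell(v)|\le C_t\epsilon^2\quad\text{for }|v|\ge t.\tag{11}$$

Together with the continuity and positivity of $f$, this gives $\|\ell\|_\infty\to0$.

In case (a), $t^2\hat f\in L^2(\mathbb R)$, so $u_b=(f''-bf')/f$ lies in $L^2(f)$. Moreover $2\ell/\epsilon^2\to u_b$ in $L^2(f)$. This follows from Plancherel's theorem on $|v|\le1$, and from bounded convergence elsewhere. For $\delta\in\mathcal D$,

$$V(\delta)=\langle\delta,(I-T)\delta\rangle,\qquad E\,\delta''+bE\,\delta'=\langle\delta,u_b\rangle.$$

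By Step 1, $I-T$ is invertible on centered functions. Therefore

$$J=\min_b\langle u_b,(I-T)^{-1}u_b\rangle<\infty.$$

Choose a minimizing $b$ and put $z=\lambda\sqrt J/2$.

In case (b), take $b=0$ and $z=\sqrt{C_\kappa\lambda}$. Plancherel's theorem gives

$$N\int(f_N-f)^2=\frac N\pi\int_0^\infty\frac{(1-\cos\epsilon t)^2}{(1+t^2)^{2\kappa}}\,dt\to f(0)z^2.$$

Here $N\epsilon^4\to0$. By (11), the region $|v|\ge t$ contributes $o(1)$ both to $N\int(f_N-f)^2$ and to $N\|\ell\|^2$. Letting $t\to0$ shows that $N\|\ell\|^2\to z^2$.

In both cases $\|\ell\|=O(N^{-1/2})$. For $t\le1$, Cauchy–Schwarz gives

$$\sup_{x\in\mathbb R}\int e(x+v)|\ell(v)|\,dv\le C_t\epsilon^2+C\|\ell\|\sup_x\Big(\int_{x-t}^{x+t}e^2\Big)^{1/2}.\tag{12}$$

So the left side is $O(N^{-1/2})$. In case (b), letting $t\to0$ shows that it is $o(N^{-1/2})$, and hence $\|T\ell\|=o(N^{-1/2})$. In both cases, we conclude that

$$N\langle\ell,(I-T)^{-1}\ell\rangle\to z^2.$$

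*Step 3: the upper bound.* By (12), Lemma 2 applies to $\mathsf Q^\circ=(1+\ell)\mathsf P$, with $k=K_X\ell$. It gives $\mathsf Q'=(1+Z)\mathsf P$, where $Z=\ell+K_X^*g-g$ is centered and $\|Z\|_\infty\to0$.

Put $\tilde\ell=\ell+K_X^*g$. Then $K_X\tilde\ell=g$ and $(I-K_X^*K_X)\tilde\ell=\ell$. Jensen's inequality gives $K_X^*K_X\le T$, so

$$EZ^2=\langle\ell,(I-K_X^*K_X)^{-1}\ell\rangle\le\langle\ell,(I-T)^{-1}\ell\rangle.$$

Along any subsequence with $NEZ^2\to z_0^2$, we thus have $z_0\le z$. A second-order expansion and Lindeberg's theorem give $\sum_i\log(1+Z_i)\Rightarrow\mathcal N(-z_0^2/2,z_0^2)$. By (5) and Proposition 2, $\limsup\overline P^*\le\Pi(z)$.

*Step 4: the lower bound.* In case (a), use Proposition 1. In case (b), let $\delta$ be any even function with $\|\delta-\ell\|_\infty=o(N^{-1/2})$, and fix any offsets in $\Theta$.

By (12), the conditional means of the summands of $S_\delta$ given $\xi$ are uniformly $o(N^{-1/2})$. Their sum therefore differs from its expectation by $o_P(1)$. By evenness, this expectation is $N\int\delta f$ in class 1 and $N\int\delta f_N$ in every other class. The difference is $N\langle\delta,\ell\rangle\to z^2$.

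The conditional second moments are independent and uniformly $o(1)$, and their sum has expectation tending to $z^2$. So the conditional variance of $S_\delta$ tends to $z^2$ in probability, in every class. The summands are uniformly $o(1)$. Lindeberg's theorem and (2) give $\overline P\to\Pi(z)$. ∎

### 6.2 Exponential

**Corollary 2.** *Let $e$ be the standard exponential pdf, $\Theta=\{\pm\epsilon\}^N$ and $N\epsilon^3\to\lambda\in(0,\infty)$. Then $\overline P^*(\Theta)\to\Pi(\sqrt{\lambda/3})$, and*

$$S(q,s)=\sum_i\min(|q_i-s_i|,\epsilon)$$

*is optimal. For every fixed $\beta\in(0,\infty)$, the precision of $L_\beta$ tends to $1/N_c$.*

*Proof.* Here $f(v)=\frac12\exp(-|v|)$. Direct calculation gives, uniformly in $v$,

$$\ell(v)=\cosh\epsilon-1-\exp(|v|)\sinh\big((\epsilon-|v|)_+\big)=\min(|v|,\epsilon)-\epsilon+O(\epsilon^2).$$

Hence $\|\ell\|^2\sim\epsilon^3/3$, so $C_1=1/3$. Since $\epsilon^2=o(N^{-1/2})$, Step 4 above applies to $\delta(v)=\min(|v|,\epsilon)-\epsilon$.

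For $L_\beta$, the variables $|v_i+m_i|^\beta-|v_i|^\beta$ have mean $\int|v|^\beta\ell f=O(\epsilon^2)$ and variance $o(1)$. Their sum is $o_P(\sqrt N)$. The proof of Proposition 1 then gives the limit $\Pi(0)$. ∎

### 6.3 Uniform

For uniform noise on $[0,1]$, the useful components are the few with $|q_i-s_i|$ close to 1. Put

$$u_i=\frac{1-|q_i-s_i|}{\epsilon},\qquad w(u)=\begin{cases}+\infty,&u\le0,\\ \log\dfrac{1+u}{2u},&0<u<1,\\ 0,&u\ge1.\end{cases}$$

Let $\mathsf N_1,\mathsf N_2$ be the laws of Poisson processes on $(-1,1)$ with intensities $2\lambda u_+$ and $\lambda(1+u)$.

**Theorem 3.** *Let $e$ be uniform on $[0,1]$, $\Theta=\{\pm\epsilon\}^N$ and $N\epsilon^2\to\lambda\in(0,\infty)$. Then $\overline P^*(\Theta)\to\Psi(\mathsf N_1,\mathsf N_2)$, and $S=\sum_iw(u_i)$ is optimal.*

*For two classes, $L_\infty$ is optimal if and only if $\lambda\le\log\frac{1+\sqrt5}2$. In that range the limiting precision is $1/(1+\exp(-\lambda))$.*

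*Proof.* Take $b=0$ and write $u=(1-|v|)/\epsilon$. We have $f(v)=(1-|v|)_+$, and $f_N=f$ except in two regions:

- on $|v|\le\epsilon$, $f_N=1-\epsilon$;
- on $-1<u<1$, $f=\epsilon u_+$ and $f_N=\epsilon(1+u)/2$.

*The lower bound.* Extend both intensities by $2\lambda u$ for $u\ge1$, and let $\nu$ be the intensity for the class considered. Let $\zeta$ be a $[0,1]$-valued Borel function that vanishes for large $u$. The variables $a_i=E[\zeta(u_i)\mid\xi_i]$ are independent and $O(\epsilon)$. Whatever the signs of the offsets, $\sum_iEa_i\to\int\zeta\,d\nu$. Hence, in probability,

$$E\Big[\prod_i(1-\zeta(u_i))\,\Big|\,\xi\Big]=\prod_i(1-a_i)\to\exp\Big(-\int\zeta\,d\nu\Big).\tag{13}$$

This gives convergence of the conditional Laplace transform of $S$, and of its masses at $0$ and $\infty$, to those of the Poisson sum $\sum w(u)$. That sum has no other atoms, so the convergence is uniform over cuts. The likelihood ratio of $\mathsf N_2$ to $\mathsf N_1$ is $\exp(-\lambda+\sum w(u))$. By the Neyman–Pearson lemma, $\overline P\to\Psi(\mathsf N_1,\mathsf N_2)$.

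*The upper bound.* Assumption (A1) is immediate, and (A3) holds by symmetry. Consider the joint density

$$\begin{cases}e(x)\,e(x+v)\,(1+\ell(v)),&u>\epsilon,\\ e(x)\,e_N(x+v),&u\le\epsilon,\end{cases}\tag{14}$$

and let $\mathsf Q^\circ$ be its image in $(X,v)$. Its second marginal is $f_N$. Also $\mathsf Q^\circ\ge\mathsf P/2$, since $e_N\ge e/2$ and $f_N\ge f/2$.

The quantity (6) is at most $\int_{u>\epsilon}|\ell|\,dv+2\epsilon=O(\epsilon\log(1/\epsilon))$. Moreover $\|\mathsf Q^\circ-\mathsf P\|_1=O(\epsilon^2)$. So in Lemma 2,

$$\|k\|_2^2\le\|k\|_1\|k\|_\infty=o(1/N).$$

The $\chi^2$ divergence of the resulting substitute $\mathsf Q'$ from $\mathsf Q^\circ$ is $O(\|g\|_2^2)=o(1/N)$. Their $N$-fold products are therefore at total variation distance $o(1)$.

It remains to find the likelihood ratio of (14) against the law of $(\xi,v)$. Under that law, all $u_i$ exceed $\epsilon$ with probability at least $1-N\epsilon^4$. On this event the log-likelihood ratio is

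$$\sum_iw(u_i)+\sum_{|v_i|\le\epsilon}\log\frac{1-\epsilon}{1-|v_i|}.$$

The second sum has mean $-\lambda+o(1)$ and variance $O(N\epsilon^3)$. By (13), the likelihood ratio converges in law to that of the Poisson pair. Proposition 2 and the continuity of $\Psi$ give the upper bound.

*The distance $L_\infty$.* It ranks images by decreasing $U=\min_iu_i$. By (13), its limiting precision for two classes is $\mathsf N_1(U>t)$, where

$$\mathsf N_1(U>t)+\mathsf N_2(U>t)=1$$

and the extended intensities are used. At $t=0$ the left side exceeds 1. At $t=1$ it equals $\exp(-\lambda)+\exp(-2\lambda)$. So $t\ge1$ exactly when $\lambda\le\log\frac{1+\sqrt5}2$.

If $t\ge1$, the likelihood ratio takes its minimum value $\exp(-\lambda)$ throughout $\{U>t\}$. The cut is then optimal, with precision $1/(1+\exp(-\lambda))$.

If $0<t<1$, the cut accepts configurations whose only points in $(-1,1)$ are two points just above $t$. It rejects those with a single point just below $t$, although these have a smaller likelihood ratio. Exchanging equal $\mathsf N_1$-masses of the two kinds strictly lowers the accepted $\mathsf N_2$-mass. Mixing the new test with a small weight on the constant test 1 then strictly increases the minimum that defines $\Psi$. Hence $L_\infty$ is not optimal. ∎

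## 7. CONCLUSIONS

For smooth noise, gamma noise of shape above $1/2$ and uniform noise, we have found the exact limiting precision of the best similarity measure at the critical scale, in the worst case over class centers. In each case, nothing is lost asymptotically by using a sum over components. The restriction to $L_\beta$ distances can be costly: for exponential noise, they perform at chance level at a scale where the truncated $L_1$ distance still separates the classes.

The analysis has limits. Components are independent with a common known pdf, classes differ by translations, and the number of classes is fixed. In Theorem 2(b) and Theorem 3, the offsets have a common known magnitude, which the optimal measure uses. We have not treated gamma shapes up to $1/2$, or Weibull shapes up to 4 other than the exponential. Dependent components and noise laws learned from data are natural next questions.
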